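# Hereditary and Description-Independent Separations of Uniform Learning Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform learner receives a description of a class of recursive functions and has to identify the members of that class. For inference criteria $I\subset I'$, Zilles constructed a fixed set of descriptions whose union with any uniformly $I$-learnable set is uniformly $I'$-learnable but not uniformly $I$-learnable. This theorem is strengthened here in two ways, each best possible. First, the set can be chosen recursive and such that *every infinite subset* has the same property; the least possible size of the described classes is determined for each pair of criteria. Second, the set can be chosen to contain *all descriptions* of the classes involved, unless $I$ and $I'$ allow $m$ and $n$ mind changes with $n\le 2m+1$. For these pairs no such set exists. The same threshold decides, in the non-uniform model, whether one fixed class of functions strongly separates $I$ from $I'$.

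## 1 Introduction

In Gold's model [6] a learner reads the values of a recursive function and must settle on a program for it. Bounding the number of mind changes, demanding consistency, or relaxing convergence leads to criteria of different power, see [2, 3, 5]. Uniform learning [9, 13] asks for one method that solves many such learning problems, each given by a description of its target class.

An inclusion $I\subset I'$ does not say whether every $I$-learnable class can be enlarged so as to use the additional power of $I'$. Case, Chen and Jain [4] call a separation *strong* if this is possible. Zilles [14, Theorems 5 and 6] proved strong separations in uniform learning in which the enlargement is independent of the set being enlarged. There is one r.e. set $B$ of descriptions such that, for every uniformly $I$-learnable $B'$, the union $B\cup B'$ is uniformly learnable under $I'$ but not under $I$. Such a set will be called a *separator*. The subject is developed further in [15].

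That construction raises two questions. It provides, for each learner, a description on which the learner fails, but says nothing about the learner's success on the rest of $B$. Can every learner be made to fail on almost all of $B$? Moreover, the merged learner recognizes the particular fixed points that make up $B$. Is the separation a property of the learning problems, or only of the names chosen for them?

Both questions are answered below for all criteria of [14]. Theorem 3 gives recursive separators all of whose infinite subsets are separators. The described classes need one or two elements, depending on the admitted hypothesis spaces, except that exactly $m+2$ are needed to separate $m$ mind changes from a larger finite bound. Theorem 4 shows that separators independent of the descriptions exist for all pairs other than $m$ versus $n\le 2m+1$ mind changes. For exactly the same pairs there is a fixed class $V$ with $U\cup V\in I'\setminus I$ for all $U\in I$. This settles, for these criteria, when the quantifiers in the definition of [4] can be exchanged.

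The threshold comes from a general fact about unions. If a class can be joined to every class learnable with $m$ mind changes at a total cost of $n$ mind changes, then it is itself learnable with $n-m-1$ mind changes (Theorem 2). The learners for the unions need not be obtainable effectively.

Classes that can be joined to every learnable class are studied by Jain, Kötzing and Stephan [7], who show that the effective and non-effective versions of this property differ for identification in the limit. Unions with bounded mind changes are treated in [1], and the learnability of infinite subclasses in [8]. To the best of the author's knowledge, the results just described are not contained in this literature. The proofs use majority votes and diagonalization against several learners, both familiar from team learning [1, 11]. Other borrowed ideas are credited where they occur.

## 2 Preliminaries

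For recursion theory see [10]. $\mathcal R$ is the set of total recursive functions. A *numbering* is a two-place partial-recursive function $\psi$, viewed as a list $\psi_0,\psi_1,\dots$ Fix an acceptable numbering $\tau$ and an acceptable enumeration $(\varphi^b)_{b\in\mathbb N}$ of all numberings. The number $b$ *describes* the *core* $\mathcal R_b=\{\varphi^b_p\mid p\in\mathbb N\}\cap\mathcal R$. The numbering $\psi\oplus\eta$ lists $\psi$ at the even and $\eta$ at the odd indices.

Strings are finite sequences of natural numbers and are identified with their codes. Juxtaposition denotes concatenation, and $\subseteq$ also denotes the initial segment relation. A *tree* is a set $T$ of strings closed under initial segments, and $[T]$ is its set of infinite branches. Let $\nu$ be a canonical one-one numbering of the functions $\sigma0^\infty$. Thus the $\nu$-index $\ulcorner\sigma\urcorner$ of $\sigma0^\infty$ is computable from $\sigma$, and $\sigma$ can be recovered from it up to trailing zeros.

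**Definition 1.** A *learner* is a partial-recursive function $M$ on nonempty strings. Suppose $M$ is defined on all nonempty initial segments of $f\in\mathcal R$. With respect to a numbering $\psi$, called the hypothesis space, $M$ learns $f$ under

- EX, if its outputs on $f$ converge to some $p$ with $\psi_p=f$;
- CONS, if it EX-learns $f$ and $\sigma\subseteq\psi_{M(\sigma)}$ for all nonempty $\sigma\subseteq f$;
- BC, if $\psi_{M(\sigma)}=f$ for almost all $\sigma\subseteq f$;
- $\mathrm{BC}^*$, if for almost all $\sigma\subseteq f$ the function $\psi_{M(\sigma)}$ agrees with $f$ on almost all arguments;
- $\mathrm{EX}_m$, if it EX-learns $f$, possibly after an initial phase of outputs "?", and makes at most $m+1$ guesses.

A *guess* is a numerical output that is the first output or differs from the preceding one. A class belongs to $I$ if a single learner $I$-learns all its members with respect to a single numbering. That numbering can always be taken to be $\tau$.

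The numbers of guesses made along $\sigma$ and along $f$ are written $g_M(\sigma)$ and $g_M(f)$. The inclusions among the criteria are exactly those generated by
$$\mathrm{EX}_0\subset\mathrm{EX}_1\subset\dots\subset\mathrm{EX}\subset\mathrm{BC}\subset\mathrm{BC}^*,\qquad \mathrm{EX}_0\subset\mathrm{CONS}\subset\mathrm{EX},$$
see [14, Section 2]. Harrington proved $\mathcal R\in\mathrm{BC}^*$, see [5]. A *pair* $(I,I')$ always consists of two of these criteria with $I\subset I'$. It is *tight* if it is $(\mathrm{EX}_m,\mathrm{EX}_n)$ with $n\le 2m+1$.

For $I\ne\mathrm{CONS}$, delaying the outputs effectively makes any learner total without losing a learned function, whatever the hypothesis space. For $I=\mathrm{EX}_m$ the learner can also repeat its previous output whenever it would otherwise make an $(m+2)$-nd guess or return "?" after a number. The resulting learners are called *normalized*.

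Two elementary facts about $\Pi_2$ sets will be needed.

**Lemma 1.**

1. *From a numbering $\psi$ and a $\Pi_2$ index of a set $A$ one can compute a numbering $\psi|A$ whose $p$-th function is $\psi_p$ for $p\in A$ and has finite domain for $p\notin A$.*
2. *From a $\Pi_2$ index of a set $X$ one can compute a $\Pi_2$ index of a set $X^\circ$ such that, if $X$ is a nonempty final segment of $\mathbb N$, then $X^\circ$ is a one-element subset of $X$.*

*Proof.* Write $p\in A\iff\forall x\exists y\,Q(p,x,y)$ with $Q$ recursive. Compute $\psi_p(x)$ only after witnesses have been found for all $x'\le x$. This proves the first claim.

For the second, write $x\notin X\iff\exists y\,P(x,y)$ with $P\in\Pi_1$. Code tuples so that no code is smaller than the length of its tuple. Let $X^\circ$ consist of the codes of those $(y_0,\dots,y_{v-1})$ for which $v\in X$ and each $y_x$ is the least $y$ with $P(x,y)$. This condition is $\Pi_2$. Exactly one tuple satisfies it, and its code is at least $v=\min X$. □

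## 3 The Uniform Learning Model

A *meta-learner* is a two-place partial-recursive function $S$. Let $S_0,S_1,\dots$ be an effective list of all meta-learners.

**Definition 2** ([14]). A set $B\subseteq\mathbb N$ belongs to $\mathrm{suit}(I)$ if there is a meta-learner $S$ such that, for each $b\in B$, the learner $S(b,\cdot)$ $I$-learns $\mathcal R_b$ with respect to some numbering. Requiring this numbering to be $\tau$ defines $\mathrm{suit}_\tau(I)$. Requiring it to be $\varphi^b$ defines $\mathrm{suit}_\varphi(I)$.

These variants are called the *free model*, the *$\tau$-model* and the *$\varphi$-model*, and $\mathrm{suit}_*$ stands for any fixed one of them. In [14] the class $\mathrm{suit}_*(I)$ is written $\mathrm{suit}_*(I,I)$.

Clearly $\mathrm{suit}_\varphi(I)\subseteq\mathrm{suit}_\tau(I)\subseteq\mathrm{suit}(I)$. Also $\mathrm{suit}_*(I)\subseteq\mathrm{suit}_*(I')$ for every pair. For $(\mathrm{EX}_0,\mathrm{CONS})$ one replaces each "?" by a consistent index found by search; in the free model $\tau$ is first added to the hypothesis space.

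**Definition 3.** A set $B$ of descriptions of classes in $I$ is a *separator* for $(I,I')$ in a given model if
$$B\cup B'\in\mathrm{suit}_*(I')\setminus\mathrm{suit}_*(I)\quad\text{for all }B'\in\mathrm{suit}_*(I).$$
It is *hereditary* if it is infinite and all its infinite subsets are separators. A class $V\subseteq\mathcal R$ is a *separating class* if $U\cup V\in I'\setminus I$ for all $U\in I$.

In the free model every set of descriptions of BC-learnable classes is uniformly BC-learnable [14, Section 5]. Hence $(\mathrm{BC},\mathrm{BC}^*)$ has no separator there. All other combinations of a pair and a model are called *admissible*.

**Definition 4.** $B$ is an *index set* if $b\in B$ and $\varphi^c=\varphi^b$ imply $c\in B$. It is *saturated* if even $b\in B$ and $\mathcal R_c=\mathcal R_b$ imply $c\in B$. The *saturation* of $B$ is its least saturated superset.

A saturated set is thus a collection of learning problems with no restriction on their presentation. The following observation, in the spirit of the negative results in [13], shows that saturated separators can only exist in the free model and the $\tau$-model.

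**Proposition 1.** *No saturated set that describes a nonempty core belongs to $\mathrm{suit}_\varphi(\mathrm{BC}^*)$.*

*Proof.* Let $f\in\mathcal R_c$ and let $S$ be a total meta-learner. Read its outputs as pairs $\langle t,p\rangle$. Let $Y_b$ be the r.e. set of first components output by $S(b,\cdot)$ on $f$. Let $A_b$ be $\mathbb N\setminus Y_b$, with $0$ added if $Y_b$ is infinite. Then $A_b$ is nonempty and uniformly $\Pi_2$, and infinitely often the output on $f$ has its first component outside $A_b$.

Put $\psi_{\langle t,p\rangle}=\varphi^c_p$. The recursion theorem gives $b$ with $\varphi^b=\psi|(A_b\times\mathbb N)$. Then $\mathcal R_b=\mathcal R_c$, but on $f$ the learner $S(b,\cdot)$ infinitely often names a function with finite domain. □

## 4 Results on Unions

The first lemma merges two learners by inspecting the data alone. It is a variant of the switching method in [14, Proposition 3].

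Given a pair $(I,I')$, say that a total learner $N$ *covers* a tree $T$ with respect to $\psi$ if it $I'$-learns $[T]\cap\mathcal R$ with respect to $\psi$ and

- if $I'=\mathrm{CONS}$, then $\sigma\subseteq\psi_{N(\sigma)}$ for all nonempty $\sigma\in T$;
- if $(I,I')=(\mathrm{EX}_m,\mathrm{EX}_n)$, then $g_N(\sigma)\le m+2$ for all $\sigma\in T$.

**Lemma 2.** *Suppose $(I,I')$ is not tight and $N$ covers a recursive tree $T$. Let $V=[T]\cap\mathcal R$. Then $U\cup V\in I'$ for all $U\in I$. In the free model and in the $\tau$-model,*
$$\{b\mid\mathcal R_b\subseteq V\}\cup B'\in\mathrm{suit}_*(I')\quad\text{for all }B'\in\mathrm{suit}_*(I).$$

*Proof.* Let $M$ $I$-learn $U$ with respect to $\eta$. Unless $I'=\mathrm{EX}_n$, assume that $M$ has already been converted into an $I'$-learner. Return $2N(\sigma)$ if $\sigma\in T$ and $2M(\sigma)+1$ otherwise. If the learner consulted returns "?", repeat the previous output, or return "?" if there is none. The hypothesis space is $\psi\oplus\eta$.

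On $V$ only $N$ is consulted. Every function in $U\setminus V$ eventually leaves $T$, and from then on only $M$ is consulted. Consistency is preserved where it is required. For $(\mathrm{EX}_m,\mathrm{EX}_n)$ there are at most $(m+2)+(m+1)\le n+1$ guesses. Hence $U\cup V$ is $I'$-learned.

The construction is effective in $M$, and $V$ is learned however $M$ behaves. Applying it to $M=S(b,\cdot)$, where $S$ is a meta-learner for $B'$, proves the second assertion. In the $\tau$-model one finally translates $\psi\oplus\tau$ into $\tau$. □

The rest of this section shows that merging with bounded mind changes has an unavoidable cost. Let $W_m$ consist of the $\{0,1\}$-valued functions that take the value $1$ on at most $m$ positive arguments.

**Lemma 3.**

1. *If $G$ is a recursive set of pairwise incomparable strings, then $\bigcup_{\rho\in G}\rho W_m\in\mathrm{EX}_m$.*
2. *If $\rho$ is nonempty and $M$ $\mathrm{EX}_n$-learns $\rho W_m$ with respect to any numbering, then $g_M(f)\ge g_M(\rho)+m+1$ for some $f\in\rho W_m$.*

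*Proof.* For the first claim, return "?" until the input $\sigma$ properly extends a member of $G$, and return $\ulcorner\sigma\urcorner$ from then on.

For the second, the limits of $M$ on $\rho00^\infty$ and $\rho10^\infty$ differ. So on one of these functions $M$ makes a guess beyond $\rho$. Follow that function until the limit is reached, and then continue with $10^\infty$. This forces another guess. The last step can be performed $m$ times within $\rho W_m$. □

**Theorem 1.** *Let $m<n$ and let $B$ be an index set. In each of the three models, if $B\cup B'\in\mathrm{suit}_*(\mathrm{EX}_n)$ for all $B'\in\mathrm{suit}_*(\mathrm{EX}_m)$, then $B\in\mathrm{suit}_*(\mathrm{EX}_{n-m-1})$.*

*Proof.* As in the proof of the Rice–Shapiro theorem, a numbering is copied until a certain finite event occurs. Assume all learners $S_e(c,\cdot)$ normalized for $\mathrm{EX}_n$.

*Definition of $B'$.* Given $e,b,c$, define a numbering $\eta^{e,b,c}$ as follows. Search for a string $\sigma$ along which $S_e(c,\cdot)$ makes at least $n-m+1$ guesses. While the search is running, enumerate the graph of $\varphi^b$ into $\eta^{e,b,c}$. If $\sigma$ is found, stop copying, and choose $u$ above all indices that have received a value. Then put $\eta^{e,b,c}_{u+p}=\nu_p$ for all $p$ with $\nu_p\in\sigma W_m$. In this case the core is $\sigma W_m$.

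The recursion theorem with parameters gives a recursive function $d$ with $\varphi^{d(e,b)}=\eta^{e,b,d(e,b)}$. Call $(e,b)$ *successful* if the search for $e,b,d(e,b)$ terminates. Let $B'=\{d(e,b)\mid(e,b)\text{ is successful}\}$. *End definition of $B'$.*

Given $c\in B'$, one can find a successful pair $(e,b)$ with $d(e,b)=c$, and thus the corresponding $\sigma$ and $u$. The learner of Lemma 3.1, with $u$ added to its numerical outputs, now shows $B'\in\mathrm{suit}_\varphi(\mathrm{EX}_m)$. By assumption some $S_e$ witnesses $B\cup B'\in\mathrm{suit}_*(\mathrm{EX}_n)$.

If $(e,b)$ were successful for this $e$, then $S_e(d(e,b),\cdot)$ would learn $\sigma W_m$. By Lemma 3.2 it would make at least $(n-m+1)+(m+1)=n+2$ guesses on some function, which is impossible. So for every $b$ one has $\varphi^{d(e,b)}=\varphi^b$, and $S_e(d(e,b),\cdot)$ never makes more than $n-m$ guesses. If $b\in B$, then $d(e,b)\in B$, because $B$ is an index set. Therefore $(b,\sigma)\mapsto S_e(d(e,b),\sigma)$ witnesses $B\in\mathrm{suit}_*(\mathrm{EX}_{n-m-1})$. □

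This fixed point argument is not available in the non-uniform model, where the learner for $U\cup V$ may depend on $U$ in an arbitrary way. Nevertheless the same bound holds. The idea is to collect many learners for $V$, at most one of which exhausts its guesses on any given function, and to let them vote.

**Theorem 2.** *Let $m<n$ and $V\subseteq\mathcal R$. If $U\cup V\in\mathrm{EX}_n$ for all $U\in\mathrm{EX}_m$, then $V\in\mathrm{EX}_{n-m-1}$.*

*Proof.* All hypotheses refer to $\tau$. Put $q=n-m$. A *gap set* is an r.e. set of strings none of which is an initial segment of a function in $V$. A function is *near* a set $G$ of strings if each of its initial segments has an extension in $G$. For $q\le k\le n+1$ consider the following statement.

$(*_k)$ For every gap set $G$ there is a normalized $\mathrm{EX}_{k-1}$-learner for $V$ that makes at most $q$ guesses on every $f\in V$ near $G$.

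The theorem follows from $(*_q)$ with $G=\emptyset$. The proof is by downward induction on $k$.

*Proof of $(*_{n+1})$.* Consider the nonempty strings $\rho$ that have an initial segment enumerated into $G$ within $|\rho|$ steps. Let $G'$ consist of the minimal ones. This is a recursive gap set of pairwise incomparable strings.

Every $f\in V$ near $G$ is near $G'$. Indeed, given $\alpha\subseteq f$, extend $\alpha$ to a member of $G$. A sufficiently long further extension has an initial segment $\rho\in G'$. The strings $\rho$ and $\alpha$ are comparable, and $\rho\subseteq\alpha$ is impossible since $G'$ is a gap set.

By Lemma 3.1 and the assumption, some normalized $\mathrm{EX}_n$-learner $M$ learns $V\cup\bigcup_{\rho\in G'}\rho W_m$. By Lemma 3.2, $g_M(\rho)\le q$ for all $\rho\in G'$. Thus $g_M(f)\le q$ whenever $f$ is near $G'$.

*Proof that $(*_k)$ implies $(*_{k-1})$ for $k>q$.* Let $G_1=G$. For $j=1,\dots,2^k$ choose a learner $M_j$ for $G_j$ according to $(*_k)$, and put
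$$G_{j+1}=G_j\cup\{\sigma\mid g_{M_j}(\sigma)=k\ \wedge\ \exists x<|\sigma|\ [\tau_{M_j(\sigma)}(x){\downarrow}\ne\sigma(x)]\}.$$
This is again a gap set, because $M_j$ learns $V$ and never revises its $k$-th guess.

Suppose $f\in V$ and $g_{M_j}(f)=k$. Then $\alpha a\in G_{j+1}$ for all sufficiently long $\alpha\subseteq f$ and all $a\ne f(|\alpha|)$. So $f$ is near $G_{j+1}$, and all later learners make at most $q<k$ guesses on $f$. Consequently,
$$\text{on each }f\in V\text{ at most one of the }M_j\text{ makes }k\text{ guesses.}\tag{1}$$

Define a learner $M$ that passes through stages $1,\dots,k-1$ while reading its input. In stage $t$ it holds a set $J_t$ of $2^{k-t+1}$ of the learners $M_j$, each of which has made a $t$-th guess. Its output is then a fixed program which, on input $x$, waits until more than half of these $t$-th guesses return the same value on $x$, and returns that value.

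Initially $M$ outputs "?". It enters stage $1$ when all $M_j$ have made a guess. For $t<k-1$ it enters stage $t+1$ as soon as at least half of the members of $J_t$ have made a $(t+1)$-st guess. The first $2^{k-t}$ of these members form $J_{t+1}$. Clearly $M$ never makes more than $k-1$ guesses.

Let $f\in V$. Stage $1$ is reached on $f$; let $t$ be the last stage reached. Fewer than half of the members of $J_t$ make a $(t+1)$-st guess on $f$. For $t<k-1$ this holds by construction. For $t=k-1$ it follows from (1), as $J_{k-1}$ has four members. So more than half of the $t$-th guesses in $J_t$ are final and hence correct. The last output of $M$ therefore computes $f$.

Finally, if $f\in V$ is near $G$, it is near every $G_j$. Then no $M_j$ makes more than $q$ guesses on $f$, so $M$ does not get beyond stage $q$. This proves $(*_{k-1})$. □

## 5 Hereditary and Description-Independent Strong Separations

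The positive results rest on one construction, which defeats any finite list of learners on a small class inside a fixed recursive tree. Let the numbers $z\in\mathbb N$ code the nonempty finite lists $M_1,\dots,M_r$ of programs for learners. Put $\kappa=2$ in the free model and $\kappa=1$ in the other two models.

**Proposition 2.** *For every admissible combination of a pair $(I,I')$ and a model there are a recursive tree $T$ and numberings $\theta^z$, computable from $z$, such that the cores $C_z$ of the $\theta^z$ have the following properties.*

1. *Some learner $N$ covers $T$ with respect to some numbering $\psi$.*
2. *$C_z\subseteq[T]$, and $f(0)=z$ for all $f\in C_z$. If $(I,I')=(\mathrm{EX}_m,\mathrm{EX}_n)$ and $r>1$, then $\operatorname{card}C_z=m+2$. Otherwise $\operatorname{card}C_z=\kappa$.*
3. *One learner $I'$-learns $C_z$ with respect to $\theta^z$ for all $z$.*
4. *No learner in the list $z$ $I$-learns $C_z$. This refers to every hypothesis space if $\kappa=2$, and to $\tau$ if $\kappa=1$.*

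*Proof.* If $I\neq\mathrm{CONS}$, first normalize the learners in the list. There are four cases.

**Case (i): $I=\mathrm{EX}_m$.** Let $\ell=\ell(z)$ be $m+1$ if $I'$ has the form $\mathrm{EX}_n$, and $r(m+1)$ otherwise. Let $T$ consist of the empty string and all $z\sigma$ with $\sigma$ binary and containing at most $\ell(z)$ ones. Property 1 holds with $\psi=\nu$ and $N(\sigma)=\ulcorner\sigma\urcorner$.

*Definition of $C_z$.* Start with $f_0=z0^\infty$. For $t=0,\dots,\ell$ choose a nonempty $\sigma_t$ such that $f_t=\sigma_t0^\infty$ and no $M_j$ changes its output on $f_t$ beyond $\sigma_t$. If $t<\ell$, put $f_{t+1}=\sigma_t10^\infty$. The strings $\sigma_t$ exist by normalization and can be found with oracle $\emptyset'$. They form a chain, and $M_j(\sigma_t)$ is the limit of $M_j$ on $f_t$. For each $j$, at most $m+1$ different numbers occur among these limits.

If $I'=\mathrm{EX}_n$ and $r>1$, let $C_z=\{f_0,\dots,f_{m+1}\}$. Learning this class would require $m+2$ different limits. In all remaining situations $\ell=r(m+1)$.

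If $\kappa=2$, note that for each $j$ there are at most $m$ values $t<\ell$ for which $M_j(\sigma_t)$ and $M_j(\sigma_{t+1})$ are two different numbers. As $rm<\ell$, some $t$ has this property for no $j$. Let $C_z=\{f_t,f_{t+1}\}$ for the least such $t$.

If $\kappa=1$, note that each $M_j$ learns at most $m+1$ of the $\ell+1$ functions $f_t$ with respect to $\tau$. So some $f_t$ is learned by none of them. Incorrectness of a program for $f_t$ is a $\Sigma_2$ condition, hence such a $t$ can be found with oracle $\emptyset'$. Let $C_z=\{f_t\}$. *End definition of $C_z$.*

Properties 2 and 4 hold for this class. The finite set $D_z$ of its $\nu$-indices has been computed with oracle $\emptyset'$. By the limit lemma there are computable finite sets $D_{z,s}$ that equal $D_z$ for almost all $s$. Let $\theta^z_p(x)=\nu_p(x)$ if $p\in D_{z,s}$ for some $s\ge x$, and let it be undefined otherwise. The core of $\theta^z$ is $C_z$, and the indices outside $D_z$ receive only finitely many values altogether.

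If $I'\ne\mathrm{CONS}$, then $N$ witnesses Property 3. For CONS, on input $\sigma$ read off $z=\sigma(0)$ and return the first $p$ found with $\sigma\subseteq\theta^z_p$. For sufficiently long initial segments of $f\in C_z$, the only such $p$ is the $\nu$-index of $f$.

**Case (ii): $I=\mathrm{CONS}$.** The classical observation behind this case is that one hypothesis cannot be consistent with both $\sigma0$ and $\sigma1$, cf. [3, 12].

*Definition of $T$.* A *run* has a string $\sigma_0$ as its *start* and a set $L\subseteq\{1,\dots,r\}$, kept in a queue that is initially in increasing order. In step $s$ it computes
$$M_j(\sigma_s),\quad M_j(\sigma_s0),\quad M_j(\sigma_s1)\qquad\text{for all }j\in L.$$
If one of these computations diverges, the run is stuck. Otherwise let $t$ be their total running time. Call $j\in L$ *active* in step $s$ if its three values are not all equal. If no $j$ is active, put $a_s=0$. Otherwise *serve* the first active $j$ in the queue: take the least bit $a_s$ with $M_j(\sigma_sa_s)\ne M_j(\sigma_s)$, and move $j$ to the end of the queue. In both cases obtain $\sigma_{s+1}$ by appending the two entries $a_s$ and $2t$ to $\sigma_s$.

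The first run for $z$ has start $(z)$ and set $\{1,\dots,r\}$. Whenever a run with set $L$ reaches $\sigma_s$, the following are added for both bits $a$:

- for each $j\in L$, a run with start $\sigma_s\,a\,(2j+1)$ and set $L\setminus\{j\}$;
- the *terminal* string $\sigma_s\,a\,1$.

Let $T$ consist of the initial segments of all strings reached in runs and of all $\beta0^\infty$ with $\beta$ terminal. *End definition of $T$.*

After its first entry, a string can be parsed in blocks of two, and an even second entry $2t$ can be checked by a simulation of $t$ steps. So $T$, the set of starts and the set of terminals are recursive.

For a start $\alpha$, let $\psi_\alpha$ be the union of the strings reached in its run. For a terminal $\beta$, let $\psi_\beta=\beta0^\infty$. All other functions of $\psi$ are empty. Let $N(\sigma)$ be the longest start or terminal that is an initial segment of $\sigma$. A branch of $T$ passes through at most $r+1$ starts and at most one terminal, and it is the function named by the last of these. Hence $N$ EX-learns $[T]$, which gives Property 1.

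*Choice of a run.* In a given run call a triple $(s,j,a)$, with $j\in L$ and $a$ a bit, *bad* if $\sigma_s$ is reached and one of the following holds:

- $M_j(\sigma_s)$ or $M_j(\sigma_sa)$ is undefined;
- $\kappa=1$ and $\sigma_sa\not\subseteq\tau_{M_j(\sigma_sa)}$.

Badness is decidable with oracle $\emptyset'$. Begin with the first run for $z$. As long as the current run has a bad triple, take the lexicographically least one and pass to the run with start $\sigma_s\,a\,(2j+1)$. The learner $M_j$ then fails, in the sense of Property 4, on every function extending this start.

After at most $r$ moves a run without bad triples is reached. Call it the *final* run, and let $\alpha$ be its start and $L$ its set. It is never stuck, so $f=\psi_\alpha$ is total. Being the start of the final run is a $\Pi_2$ property: the finitely many moves recorded in $\alpha$ can be checked with oracle $\emptyset'$, and the absence of bad triples is $\Pi_1$ relative to $\emptyset'$.

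It remains to defeat the $M_j$ with $j\in L$. Whenever $j$ is active but not served, some element ahead of it in the queue moves behind it. So if $j$ is active infinitely often, it is served infinitely often, and $M_j$ does not converge on $f$. If $j$ is inactive in step $s$, then $M_j$ is inconsistent on $\sigma_s0$ or on $\sigma_s1$, whatever the hypothesis space.

For $\kappa=1$, inactivity would produce a bad triple. Thus all $j\in L$ are always active. Put $A_z=\{\alpha\}$.

For $\kappa=2$, let $X$ be the set of all $s$ such that each $j\in L$ is active either infinitely often or in no step $s'\ge s$. This is a nonempty final segment of $\mathbb N$. A $\Pi_2$ index for it is computable from $\alpha$, since activity in a given step is $\Sigma_1$. Let $s$ be the element of $X^\circ$ from Lemma 1.2. Put $\beta=\sigma_s\,(1-a_s)\,1$ and $A_z=\{\alpha,\beta\}$. Each $j\in L$ that is active only finitely often is inactive in step $s$, so $M_j$ is inconsistent on $f$ or on $\psi_\beta$.

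In both situations $A_z$ is $\Pi_2$ uniformly in $z$. For $\kappa=2$ this uses that a terminal effectively determines its run, its step and its bit. Now $\theta^z=\psi|A_z$ has Properties 2 and 4, and $N$ witnesses Property 3.

**Case (iii): $I=\mathrm{EX}$.** The proof of [14, Theorem 5] keeps two alternatives open until a given learner changes its mind. Here this device is nested, and the order of the learners is rotated.

*Definition of $T$.* For a nonempty string $\sigma$ and a list $L$ of total learners, define a set $T(\sigma,L)$ of extensions of $\sigma$ by bits, by recursion on the length of $L$. If $L$ is empty, it consists of all $\sigma0^k$. Otherwise it contains $\sigma$ and is built in phases. A phase has a base $\gamma$ and a list $(M,L')$ with first element $M$. The first phase has base $\sigma$ and list $L$.

In a phase, for $k=|\gamma|+1,|\gamma|+2,\dots$, add all strings of length $k$ from $T(\gamma0,L')\cup T(\gamma1,L')$. Stop after the first $k$ for which an added string $\rho$ satisfies $M(\rho)\ne M(\gamma)$. The next phase has the least such $\rho$ as its base, and the list $(L',M)$.

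By induction, each level $k\ge|\sigma|$ of $T(\sigma,L)$ is a nonempty finite set computable from $\sigma,L,k$. Let $T$ consist of the empty string and, for each $z$ with its list $L$, of $(z)$ and the strings in $T(z0,L)\cup T(z1,L)$. *End definition of $T$.*

*Claim.* $T(\sigma,L)$ has finitely many branches. Among them there are

(a) a branch that no learner in $L$ EX-learns with respect to $\tau$;

(b) branches $f,g$ such that each learner in $L$ either does not converge on $f$ or has the same limit on $f$ and $g$, where $f=g$ only if no learner in $L$ converges on $f$.

The claim is trivial for empty $L$. If there are infinitely many phases, the union of their bases is the only branch. Each learner heads the list in infinitely many phases, so none converges on this branch, and the claim holds.

Otherwise let the last phase have base $\gamma$ and list $(M,L')$. The branches are those of $T(\gamma0,L')$ and $T(\gamma1,L')$, and $M$ has the limit $M(\gamma)$ on all of them. By induction each of these two sets has finitely many branches, including one as in (a) for $L'$. The program $M(\gamma)$ is wrong for at least one of these two, which proves (a). For (b), take $f,g$ from $T(\gamma0,L')$ by induction. If $f=g$, replace $g$ by any branch of $T(\gamma1,L')$. This proves the claim.

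The same replacement shows that $T$ has two *different* branches as in (b) that begin with $z$. No learner in the list EX-learns both, whatever the hypothesis space.

For nonempty $\sigma$, compute $\psi_\sigma(x)$ by searching for some $k>\max(x,|\sigma|)$ such that $T$ has strings of length $k$ extending $\sigma$ and all of them agree at $x$. Return their common value. By König's lemma, $\psi_\sigma$ is total if and only if exactly one branch extends $\sigma$, and then it is that branch. All branches of $T$ are isolated, so $N(\sigma)=\sigma$ BC-learns $[T]$. This gives Property 1.

Totality, convergence of a learner on a given recursive function, and correctness of its limit are decidable with oracle $\emptyset''$. With this oracle one can therefore find $\kappa$ strings $\rho$ beginning with $z$ such that the functions $\psi_\rho$ are total, pairwise different, and as in (a) for $\kappa=1$ or as in (b) for $\kappa=2$. By Post's theorem there is a $\Pi_2$ relation $P$ such that $\rho$ is one of the strings found for $z$ if and only if $\exists u\,P(z,\rho,u)$. Put
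$$A_z=\{\sigma\mid\exists\rho\subseteq\sigma\ \exists u\le|\sigma|\ P(z,\rho,u)\},\qquad\theta^z=\psi|A_z .$$
The set $A_z$ is $\Pi_2$, as both quantifiers are bounded. If $\sigma\in A_z$ and $\psi_\sigma$ is total, then $\psi_\sigma$ is one of the selected branches. Conversely, almost all initial segments of a selected branch belong to $A_z$. Properties 2, 3 and 4 follow.

**Case (iv): $I=\mathrm{BC}$.** Here $I'=\mathrm{BC}^*$ and $\kappa=1$, and the usual diagonalization [2, 5, 11] suffices. Say that $\sigma$ *silences* $M_j$ if $\tau_{M_j(\rho)}(|\rho|)$ is undefined for all $\rho\supseteq\sigma$. Start with $(z)$. For $j=1,\dots,r$, pass to an extension silencing $M_j$ if one exists. Let $\sigma$ be the resulting string, and let $L$ be the set of those $j$ for which no such extension existed.

If $L$ is empty, put $f=\sigma0^\infty$. Otherwise build $f\supseteq\sigma$ by treating the $j\in L$ cyclically. Search for an extension $\rho$ of the current string such that $\tau_{M_j(\rho)}(|\rho|)$ converges to some $y$, and append the entry $y+1$ to $\rho$. Every search terminates by the definition of $L$. Thus $f$ is recursive, and each of $M_1,\dots,M_r$ is wrong on $f$ infinitely often.

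A $\tau$-index of $f$ is computable from $z$ with oracle $\emptyset''$. Choose $P\in\Pi_2$ such that $p$ is this index if and only if $\exists u\,P(z,p,u)$. Let $\psi_{2p}$ be $\tau_p$ with the value at $0$ deleted, and let $\psi_{2\langle p,u\rangle+1}=\tau_p$. Let $A_z$ contain all even numbers and all $2\langle p,u\rangle+1$ with $P(z,p,u)$. Then $\theta^z=\psi|A_z$ has the core $\{f\}$.

Finally let $T$ contain all strings, and let $N=2H$, where $H$ is a total $\mathrm{BC}^*$-learner for $\mathcal R$ with respect to $\tau$. All four properties hold. □

The two main results now follow.

**Theorem 3.** *Fix an admissible combination of a pair $(I,I')$ and a model. Let*
$$k=\begin{cases}m+2&\text{if }(I,I')=(\mathrm{EX}_m,\mathrm{EX}_n),\\ 2&\text{for all other pairs in the free model},\\ 1&\text{for all other pairs in the }\tau\text{-model and the }\varphi\text{-model}.\end{cases}$$
*There is an infinite recursive set $B$ such that*

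1. *the cores described by $B$ are pairwise disjoint and have exactly $k$ elements each;*
2. *under $I$, every meta-learner succeeds on only finitely many $b\in B$;*
3. *$X\cup B'\in\mathrm{suit}_*(I')\setminus\mathrm{suit}_*(I)$ for every infinite $X\subseteq B$ and every $B'\in\mathrm{suit}_*(I)$.*

*Thus $B$ is a hereditary separator. No hereditary separator describes only cores with fewer than $k$ elements.*

*Proof. Definition of $B$.* Let $z(i,b)$ code the list $S_0(b,\cdot),\dots,S_{i+1}(b,\cdot)$. The recursion theorem with parameters, applied with an increasing s-m-n function, gives a strictly increasing recursive sequence $(b_i)$ with $\varphi^{b_i}=\theta^{z(i,b_i)}$. Its range $B$ is infinite and recursive. *End definition of $B$.*

*Property 1.* The numbers $z(i,b_i)$ code lists of pairwise different lengths, all greater than one. So Proposition 2.2 applies.

*Property 2.* In the free model and the $\tau$-model, $S_j$ fails on $b_i$ for all $i\ge j$, by Proposition 2.4. A meta-learner for the $\varphi$-model translates into one for the $\tau$-model, so it too fails on almost all $b_i$.

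*Property 3.* Proposition 2.3 gives $B\in\mathrm{suit}_\varphi(I')$. Since $B$ is recursive, a meta-learner can use this witness on $B$ and a witness for $B'\in\mathrm{suit}_*(I')$ elsewhere. Hence $X\cup B'\in\mathrm{suit}_*(I')$. By Property 2, already $X\notin\mathrm{suit}_*(I)$.

*Optimality.* A set describing only empty cores belongs to $\mathrm{suit}_*(I)$. A set describing only cores with at most one element belongs to $\mathrm{suit}(I)$, by a constant learner. This settles all pairs other than $(\mathrm{EX}_m,\mathrm{EX}_n)$.

For the latter, let $S$ witness $X\in\mathrm{suit}_*(\mathrm{EX}_n)$, where $X$ is infinite and describes only cores with at most $m+1$ elements. For each $E\subseteq\{1,\dots,n+1\}$ with at most $m+1$ elements, let $S^E(b,\cdot)$ return the latest guess of $S(b,\cdot)$ whose serial number lies in $E$, or "?" if there is none. For $b\in X$ and $E=\{g_{S(b,\cdot)}(f)\mid f\in\mathcal R_b\}$, this learner $\mathrm{EX}_m$-learns $\mathcal R_b$. There are only finitely many sets $E$, so some $S^E$ succeeds on an infinite subset of $X$. That subset is not a separator. □

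The set constructed for the free model is a hereditary separator in all three models at once. The core sizes in Theorem 3 match those in [14], except where heredity forces the value $m+2$. Running the same proof with the one-element lists $(S_i(b,\cdot))$ gives recursive separators with the sizes of [14] in that case too.

**Theorem 4.** *For every pair $(I,I')$ the following statements are equivalent.*

1. *$(I,I')$ is not of the form $(\mathrm{EX}_m,\mathrm{EX}_n)$ with $n\le 2m+1$.*
2. *There is a saturated separator with singleton cores in the $\tau$-model and, if $I\ne\mathrm{BC}$, a saturated separator with two-element cores in the free model.*
3. *In at least one of the three models some index set is a separator.*
4. *There is a class $V\subseteq\mathcal R$ with $U\cup V\in I'\setminus I$ for all $U\in I$.*

*If they hold, then in the $\tau$-model, and in the free model if $I\neq\mathrm{BC}$, the set $B$ of Theorem 3 can be chosen such that the saturation of each of its infinite subsets is a separator.*

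*Proof.* Assume 1, and consider the $\tau$-model or, if admissible, the free model. Take $T$ from Proposition 2 and put
$$V=[T]\cap\mathcal R,\qquad D=\{b\mid\mathcal R_b\subseteq V\ \wedge\ \operatorname{card}\mathcal R_b=\kappa\}.$$
The set $D$ is saturated. By Lemma 2, $D\cup B'\in\mathrm{suit}_*(I')$ for all $B'\in\mathrm{suit}_*(I)$.

Given a meta-learner $S$, let $z(b)$ code the one-element list $(S(b,\cdot))$. The recursion theorem provides $b$ with $\varphi^b=\theta^{z(b)}$. By Proposition 2, $b\in D$ and $S$ fails on $b$ under $I$. So $D\notin\mathrm{suit}_*(I)$, which proves 2.

Likewise every learner fails under $I$, with respect to $\tau$, on some $C_z\subseteq V$. Hence $V\notin I$, and Lemma 2 yields 4.

For the final assertion, let $X$ be an infinite subset of the set $B$ constructed for Theorem 3. The saturation of $X$ describes only finite subsets of $V$, so Lemma 2 applies to it. It contains $X$ and therefore lies outside $\mathrm{suit}_*(I)$. Thus it is a separator.

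Statement 2 implies 3, because saturated sets are index sets. It remains to refute 3 and 4 for a pair $(\mathrm{EX}_m,\mathrm{EX}_n)$ with $n\le2m+1$. Here $n-m-1\le m$. By Theorem 1, an index set that is a separator would belong to $\mathrm{suit}_*(\mathrm{EX}_m)$. By Theorem 2, a separating class would belong to $\mathrm{EX}_m$. Both conclusions contradict Definition 3, applied with $B'=\emptyset$ and $U=\emptyset$ respectively. □

The strong separations of [14] are therefore of two kinds. For $(\mathrm{EX}_0,\mathrm{CONS})$, $(\mathrm{CONS},\mathrm{EX})$, $(\mathrm{EX},\mathrm{BC})$ and $(\mathrm{BC},\mathrm{BC}^*)$ they are witnessed by fixed learning problems, however these are described. For $(\mathrm{EX}_m,\mathrm{EX}_{m+1})$ every separator must distinguish between two programs for the same numbering, and this dependence can be removed exactly when the larger bound is raised to at least $2m+2$.
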